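# The Optimal Rate of Dynamic Smoothing on Manifolds with Prescribed Bounded Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dynamic smoothing gradient method (DSGM) of Beck and Rosset, which minimizes a smooth function plus a Lipschitz convex composite term over a compact embedded submanifold. The known rate for the stationarity residual computed by the method is $O(k^{-1/3})$. We show that the same method, under the same assumptions, attains the rate $O(k^{-\theta_*})$ with

$$\theta_*=\frac{1}{2+\log_{1+\sqrt2}2}=0.3588\ldots,$$

when its stepsizes and smoothing parameters follow an explicit schedule. We also prove that this exponent is optimal, uniformly in the dimension, among all schedules that are fixed in advance and have bounded stepsizes and nonincreasing smoothing parameters. The same arguments determine how the complexity of gradient descent on smooth weakly convex functions depends on the condition number, for prescribed stepsizes that are at most a constant times the inverse weak convexity modulus.

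## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal M}\{F(x):=f(x)+g(Ax)\},\tag{1.1}$$

in which $\mathcal M$ is a compact smooth embedded submanifold of $\mathbb R^n$, $f$ is smooth, and $g$ is convex and Lipschitz with an inexpensive proximal mapping. Beck and Rosset [2] proposed to take one Riemannian gradient step per iteration, with $g$ replaced by its Moreau envelope. Their method, DSGM, has two free sequences: the stepsizes $t_j$ and the smoothing parameters $\mu_j$. With $\mu_j\sim j^{-1/3}$, they obtained the rate $O(k^{-1/3})$ for a computable stationarity residual. We ask what the best choice of the two sequences can achieve.

The corresponding complexity $O(\varepsilon^{-3})$ also appears in Euclidean variable smoothing [3]. To our knowledge, it is still the best bound for a single-loop method that minimizes (1.1) with general data; see the comparisons in [8, 9]. The bound $O(\varepsilon^{-2})$ holds for the outer iterations of ManPG [4], each of which solves a nonsmooth subproblem. It also holds for a recent Riemannian ADMM [8], under a compatibility condition between $\mathcal M$ and $g$.

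In smooth convex optimization, Altschuler and Parrilo [1] showed that occasional long steps accelerate gradient descent. Their *silver* schedule has recursive analyses in [5, 11], and a Riemannian version under a convexity assumption appears in [12]. Ye and Liu [10] and Jeong and Hong [6] proved that the silver exponent is optimal for prescribed positive stepsizes on convex functions. These results do not apply to (1.1), where the objective is nonconvex and changes between iterations, the steps are curved, and any iterate may be the output.

We prove two results, with $\theta_*$ as in the abstract.

- For every instance satisfying the assumptions of [2] and every smooth paths set, an explicit schedule gives the rate $O(k^{-\theta_*})$. This is $O(\varepsilon^{-2.787})$ iterations, with no change to the iteration or to the output rule (Theorem 4.1).
- No prescribed schedule with bounded stepsizes and nonincreasing smoothing parameters has a larger worst-case exponent, even if the schedule depends on the horizon and the best iterate is returned (Theorem 5.1).

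The lower bound concerns the residual that DSGM computes. Its instances live on spheres whose dimension and radius depend on the schedule. It does not cover line searches or random stepsizes, and the latter are known to help in the convex case [13]. Nor does it cover other algorithms: in Euclidean space, accelerated multi-loop methods reach the complexity exponent $5/2$ [7].

Sections 2 and 3 fix the notation and recall the method. The upper bound is proved in Section 4 and the lower bound in Section 5.

## 2 Preliminaries and Notations

Vector norms are Euclidean and matrix norms are spectral. Throughout,

$$\rho=1+\sqrt2,\qquad \beta_*=\log_\rho2=0.7864\ldots,\qquad \theta_*=\frac1{2+\beta_*}.$$

### 2.1 Optimization

The Moreau envelope $M_g^\mu(y)=\min_u\{g(u)+\frac1{2\mu}\|u-y\|^2\}$ of a real-valued convex function is convex and $\frac1\mu$-smooth. Its gradient is characterized by

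$$\xi=\nabla M_g^\mu(y)\iff \xi\in\partial g(y-\mu\xi).\tag{2.1}$$

If $g$ is $L_g$-Lipschitz, then $\|\nabla M_g^\mu\|\le L_g$ and, writing $M_g^0=g$,

$$0\le M_g^{\mu'}-M_g^\mu\le \tfrac12L_g^2(\mu-\mu')\qquad(0\le\mu'\le\mu);\tag{2.2}$$

see [2, Section 4.2]. If $\sigma_K$ is the support function of a compact convex set $K$, then $\nabla M^\mu_{\sigma_K}(y)$ is the projection of $y/\mu$ onto $K$.

### 2.2 Manifolds

Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$, and let $\nabla_{\mathcal M}\phi(x)=P_x\nabla\phi(x)$. Since $\mathcal M$ is smooth and compact, there is a constant $c_{\mathcal M}$ such that

$$\|P_x-P_y\|\le c_{\mathcal M}\|x-y\|,\qquad \|(I-P_x)(y-x)\|\le c_{\mathcal M}\|x-y\|^2\qquad(x,y\in\mathcal M).\tag{2.3}$$

A smooth paths set [2, Definition 3.3] assigns to each $x\in\mathcal M$ and each unit vector $v\in T_x\mathcal M$ a curve $\gamma_{x,v}$ in $\mathcal M$ starting at $x$. We use only its property $\|\gamma_{x,v}'(s)-v\|\le L_\gamma s$, which gives

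$$\|\gamma_{x,v}(s)-x-sv\|\le\tfrac12L_\gamma s^2.\tag{2.4}$$

## 3 The Model and the Residual

**Assumption 1.** $\mathcal M$ is a compact smooth embedded submanifold, $f$ is $L_f$-smooth, and $g$ is convex and $L_g$-Lipschitz.

Let $U_f$ bound $\|\nabla f\|$ on $\mathcal M$, and set

$$F^{(\mu)}(x)=f(x)+M_g^\mu(Ax),\qquad U=U_f+\|A\|L_g,\qquad \Delta=F(x_0)-\min_{\mathcal M}F.$$

Given stepsizes $t_j>0$ and nonincreasing parameters $\mu_j>0$, DSGM performs the iteration

$$G_j=\nabla_{\mathcal M}F^{(\mu_j)}(x_j),\qquad x_{j+1}=\gamma_{x_j,-G_j/\|G_j\|}\big(t_j\|G_j\|\big),\tag{3.1}$$

with $x_{j+1}=x_j$ if $G_j=0$. Its output at time $k$ is $x_{N_k}$, where $N_k$ minimizes $\|G_j\|$ over $\lfloor k/2\rfloor\le j\le k$.

The iteration computes $y_j=\operatorname{prox}_{\mu_jg}(Ax_j)$ and $\xi_j=(Ax_j-y_j)/\mu_j\in\partial g(y_j)$, and $G_j=P_{x_j}(\nabla f(x_j)+A^T\xi_j)$.

**Definition 3.1** (residual)**.** The residual at iteration $j$ is $r_j=\max\{\|G_j\|,\ \|Ax_j-y_j\|\}$.

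This combines the two quantities bounded in [2, Theorem 4.1]. If $r_j=0$, then $x_j$ is stationary.

## 4 Dynamic Smoothing with Silver Stepsizes

### 4.1 The Method

The silver blocks of [1] are defined by

$$H_0=(\,),\qquad H_{\ell+1}=(H_\ell,\ 1+\rho^{\ell-1},\ H_\ell).$$

The block $H_\ell$ has $2^\ell-1$ entries, and their sum is $\rho^\ell-1$. Put

$$c=L_f+c_{\mathcal M}U,\qquad c_1=c+c^2+L_\gamma U,$$

and let $c_0$ be the absolute constant of Lemma 4.2 below.

**Silver schedule for DSGM**

**Input:** $\tau\in(0,1]$ with $2\|A\|^2\tau\le1$ and $c_1\tau\le c_0$.

**Epoch $\ell=1,2,\ldots$:** set $\mu_j=\rho^{-\ell}$, and run (3.1) through $\lceil\rho^{2\ell}\rceil$ consecutive copies of the stepsize block $\tau\rho^{-\ell}H_\ell$.

All stepsizes are at most $\tau$, and none depends on the iterates.

### 4.2 Convergence Analysis

The smoothed objective satisfies the basic inequality of smooth convex functions, up to an error that does not grow as $\mu\to0$.

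**Lemma 4.1.** Let $L\ge\max\{1,2\|A\|^2/\mu\}$ and $G=\nabla_{\mathcal M}F^{(\mu)}$. For all $x,y\in\mathcal M$,

$$F^{(\mu)}(y)\ge F^{(\mu)}(x)+\langle G(x),y-x\rangle+\frac1{2L}\|G(y)-G(x)\|^2-c_1\|y-x\|^2.$$

*Proof.* The function $\psi=M_g^\mu\circ A$ is convex and $\frac L2$-smooth, so

$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac1L\|\nabla\psi(y)-\nabla\psi(x)\|^2.$$

By (2.3), adding $f$ and replacing $\nabla F^{(\mu)}(x)$ by $G(x)$ costs at most $c\|y-x\|^2$. Also by (2.3),

$$\|G(y)-G(x)\|\le\|\nabla\psi(y)-\nabla\psi(x)\|+c\|y-x\|.$$

Squaring and dividing by $2L$ finishes the proof. □

The convex analysis of a silver block combines such inequalities with multipliers that grow polynomially in the block length. Bounding each error by the diameter of the whole block would therefore lose the exponent. The next lemma instead absorbs each error at its own level of the recursion. For $\omega=0$, its algebra is that of the composition arguments in [5, 11].

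**Lemma 4.2.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\ell\ge1$, $(h_0,\ldots,h_{N-1})=H_\ell$ and $0\le\omega\le c_0\rho^{-\ell}$. Suppose that vectors $x_j,d_j$ and numbers $\phi_j$, $0\le j\le N$, satisfy

$$\phi_i\ge\phi_j+\langle d_j,x_i-x_j\rangle+\tfrac12\|d_i-d_j\|^2-\omega\|x_i-x_j\|^2\quad\text{for all }i,j,\tag{4.1}$$

$$x_{j+1}=x_j-h_jd_j+e_j,\qquad \|e_j\|\le\omega h_j\|h_jd_j\|\quad\text{for }j<N.\tag{4.2}$$

Then $\phi_0-\phi_N\ge\frac14\rho^\ell\|d_N\|^2$.

*Proof.* Put $p_j=x_j-d_j$ and $\psi_j=\phi_j-\frac12\|d_j\|^2$. Then (4.1) reads

$$\psi_i\ge\psi_j+\langle d_j,p_i-p_j\rangle-\omega\|x_i-x_j\|^2.\tag{4.3}$$

For a sub-block $(h_a,\ldots,h_{b-1})=H_l$, write $S=\rho^l$ and define

$$V=\sum_{j=a}^{b-1}h_j\Big(\psi_j-\psi_b-\tfrac{h_j-2}{2}\|d_j\|^2\Big)+\tfrac12\|d_b\|^2,\qquad \Omega=\sum_{j=a}^{b-1}h_j\big(\|x_j-x_b\|^2+\|h_jd_j\|^2\big).$$

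*Step 1: a comparison inequality.* For every $i$, (4.2) and (4.3) give

$$\begin{aligned}\tfrac12\|x_{j+1}-p_i\|^2-\tfrac12\|x_j-p_i\|^2\le{}& h_j\Big(\psi_i-\psi_j+\tfrac{h_j-2}2\|d_j\|^2\Big)\\&+\omega h_j\big(\|x_i-x_j\|^2+\|h_jd_j\|\,\|x_{j+1}-p_i\|\big).\end{aligned}$$

Sum over the sub-block and use $\|x_{j+1}-x_j\|\le2\|h_jd_j\|$. With an absolute implied constant, we obtain

$$\begin{aligned}V\le{}&(S-1)(\psi_i-\psi_b)+\tfrac12\|x_a-p_i\|^2-\tfrac12\|x_b-p_i\|^2+\tfrac12\|d_b\|^2\\&+O\big(\omega\Omega+\omega S\|x_i-x_b\|^2+\omega S\|d_i\|^2\big).\end{aligned}\tag{4.4}$$

*Step 2: induction on the level.* We show that, for absolute constants $C_1$ and $C_2$, every sub-block satisfies

$$\tfrac12S^2\|d_b\|^2\le(1+C_1\omega S)V,\qquad \Omega\le C_2SV.\tag{4.5}$$

We choose $C_2$ first, then $C_1$, and finally a small $c_0$ with $C_1c_0\le0.01$. At level $0$ we have $V=\frac12\|d_b\|^2$ and $\Omega=0$, so (4.5) holds.

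Consider a block consisting of two halves with parameter $S$, separated by the step $h_m=1+q$, where $q=S/\rho$. Let $V_1,\Omega_1$ and $V_2,\Omega_2$ belong to the halves, and $V,\Omega$ to the whole block. Set

$$u=d_m,\quad w=p_m-p_b,\quad \delta=\psi_m-\psi_b,\quad \epsilon=C_1\omega S,\quad Q=V_1+V_2+\|w\|^2.$$

The definitions give

$$V=V_1+V_2+(S+q)\delta-\tfrac12q^2\|u\|^2.\tag{4.6}$$

By induction, $V_1,V_2\ge0$, and $S\|u\|$, $S\|d_b\|$ and $\|x_m-x_b\|$ are at most an absolute constant times $\sqrt Q$. Since $\|x_j-x_b\|^2\le1.1\|x_j-x_m\|^2+11\|x_m-x_b\|^2$, there is an absolute constant $C$ with

$$\Omega\le1.1(\Omega_1+\Omega_2)+CSQ.\tag{4.7}$$

Fix $C_2=10C$. The implied constants below do not depend on $C_1$.

We have $x_{m+1}=p_m-qu+O(\omega S\sqrt Q)$. By (4.3),

$$\langle d_b,w\rangle\le\delta+O(\omega Q),\qquad \langle u,w\rangle\ge\delta-O(\omega Q).$$

Applying (4.4) to the second half, first with $i=m$ and then with $i=b$, therefore yields

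$$S\delta\ge V_2+\tfrac12\|w\|^2-\tfrac12q^2\|u\|^2-O(\omega SQ),\tag{4.8}$$

$$-q\delta\ge V_2-\tfrac12\|w\|^2-\tfrac12q^2\|u\|^2-O(\omega SQ).\tag{4.9}$$

Note that $S+q=\sqrt2S=\rho(S-q)$, that $1+2\rho=\rho^2$, and that $\frac12q^2\|u\|^2\le\rho^{-2}(1+\epsilon)V_1$. Inserting (4.8) into (4.6) gives

$$V\ge\Big(1-\frac{1+\epsilon}\rho\Big)V_1+\rho V_2+\frac{\|w\|^2}{\sqrt2}-O(\omega SQ).\tag{4.10}$$

Inserting the sum of (4.8) and (4.9) gives

$$V\ge\rho^2V_2-\epsilon V_1-O(\omega SQ).\tag{4.11}$$

For small $c_0$, (4.10) implies $Q\le2V$. Then (4.7) gives $\Omega\le2.4C_2SV\le C_2\rho SV$, which is the second part of (4.5).

Choose $C_1$ so large that the error terms in (4.10) and (4.11) are at most $\epsilon V/10$. If $\rho^2V_2>V$, then (4.10) forces $V_1\le1.1V$, and (4.11) gives $\rho^2V_2\le(1+1.2\epsilon)V$. This last bound is trivial if $\rho^2V_2\le V$. Hence

$$\tfrac12(\rho S)^2\|d_b\|^2\le(1+\epsilon)\rho^2V_2\le(1+\epsilon)(1+1.2\epsilon)V\le(1+\rho\epsilon)V,$$

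and the induction is complete.

*Step 3: descent.* Apply (4.4) to the entire block with $i=0$. With $w=p_0-p_N$, (4.3) and (4.5) give

$$V\le S(\psi_0-\psi_N)+\tfrac12\|d_0\|^2-\tfrac12\|w\|^2+O\big(\omega S(V+\|w\|^2+\|d_0\|^2)\big).$$

Since $S\ge\rho$, for small $c_0$ we conclude that

$$S(\phi_0-\phi_N)\ge0.99V-\tfrac S2\|d_N\|^2\ge\big(0.49S^2-\tfrac S2\big)\|d_N\|^2\ge\tfrac14S^2\|d_N\|^2.\qquad\square$$

**Theorem 4.1.** Suppose that Assumption 1 holds. For every smooth paths set, DSGM with the silver schedule satisfies

$$r_{N_k}\le Ck^{-\theta_*}\qquad(k\ge1),$$

where $C$ depends only on $\tau$, $\Delta$, $L_g$ and $U$.

*Proof.* In a block of epoch $\ell$, set

$$L=\rho^\ell/\tau,\quad h_j=Lt_j,\quad \phi_j=F^{(\mu)}(x_j)/L,\quad d_j=\nabla_{\mathcal M}F^{(\mu)}(x_j)/L,\quad \omega=c_1/L.$$

Lemma 4.1 gives (4.1). Condition (4.2) follows from (2.4) and $\|d_j\|\le U/L$. Moreover, $\omega\rho^\ell=c_1\tau\le c_0$. By Lemma 4.2, a block leading from $x_a$ to $x_b$ satisfies

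$$F^{(\mu)}(x_a)-F^{(\mu)}(x_b)\ge\frac\tau4\|\nabla_{\mathcal M}F^{(\mu)}(x_b)\|^2.$$

By (2.2), the right-hand sides sum over all blocks to at most $\Delta+L_g^2$.

Let $k$ be large and belong to epoch $\ell$. Then $k$ is of order $(2\rho^2)^\ell=\rho^{\ell/\theta_*}$, and the window $[\lfloor k/2\rfloor,k]$ lies in epochs $\ell-1$ and $\ell$. The window contains at least $k/2^{\ell+1}-3$ block endpoints at which the smoothing parameter does not change. This number is of order $\rho^{2\ell}$, so

$$\|G_{N_k}\|^2=O\big(\tau^{-1}(\Delta+L_g^2)\rho^{-2\ell}\big).$$

Also, $\|Ax_{N_k}-y_{N_k}\|\le L_g\rho^{1-\ell}$. The finitely many small values of $k$ are covered by $r_j\le U+L_g$. □

**Remark 4.1.** Accumulation points of the output sequence remain stationary, because the proof of [2, Theorem 4.2] uses only $r_{N_k}\to0$.

## 5 A Matching Lower Bound

A linear function keeps the gradient large, but its decrease is proportional to the sum of the stepsizes. We show that a schedule more aggressive than the silver one contains intervals, which we call *bridges*, on which its own overshooting keeps the gradient large with no net decrease.

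We borrow two ideas from the convex lower bounds in [6, 10] and the earlier work cited there. One is a chain of components activated by selected long steps. The other is a planar component whose gradient turns through nearly a right angle.

A new constraint here is that $g$ must have a bounded Lipschitz constant while the number of components grows. Each component must therefore stay inactive after it has been used. This limits the gain from a single long step, and Lemma 5.3 shows that the limit does not change the exponent.

### 5.1 Relays

For $\eta\in(0,\frac18)$, put $\lambda=\frac{1-2\eta}{1+2\eta}$ and

$$K=\{\xi\in\mathbb R^2:\|\xi-(\eta,0)\|\le1,\ 0\le\eta\xi_2\le\xi_1\},\qquad Z=\{z:z_1\le0,\ \eta z_1+z_2\le0\}.$$

The function $\sigma_K$ is nonnegative. It vanishes on the cone $Z$, and so do the gradients of all its Moreau envelopes.

**Lemma 5.1.** There is $B_0=B_0(\eta)\ge1/\eta$ with the following property. Let $m\ge0$, let $h_0,\ldots,h_m>0$ with $h_m\ge B_0$, and let $\nu_0,\ldots,\nu_m\in(0,1]$. Put $s=\sum_{j<m}h_j$ and $D=s+3\eta h_m$. Then there is a trajectory $z^{j+1}=z^j-h_j\nabla M^{\nu_j}_{\sigma_K}(z^j)$ such that:

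(a) $z^0,\ldots,z^m$ have positive coordinates, and the gradients at these points have norms in $[1,2]$;

(b) $z^0-((1+2\eta)D,0)\in Z$;

(c) $z_1^0-(1+2\eta)D\le z_1^{m+1}\le0$ and $z_2^{m+1}\le-(1-2\eta)h_m$.

*Proof.* Let $o=(\eta,0)$ and $z^m=(\eta,1)$. Going backward, define

$$v=z^{j+1}+(h_j-\nu_j)o,\qquad z^j=z^{j+1}+h_j\big(o+v/\|v\|\big).$$

Inductively, $v_1\ge0$ and $v_2\ge1$. Since $z^j-\nu_jo=(1+h_j/\|v\|)v$, the projection of $z^j/\nu_j$ onto the unit disc centered at $o$ is $o+v/\|v\|$. This point lies in $K$, so it is the required gradient.

In the same way, the gradient at $z^m$ has first coordinate in $[\eta,2\eta]$ and second coordinate at least $1-\eta$. As $z_1^0\le\eta+(1+\eta)s$, parts (a) and (c) follow.

For (b), let $a_j=z_1^j-\eta\ge0$. The recursion gives

$$a_j\ge(a_{j+1}+\eta h_j)(1+h_j/\|v\|),\qquad z_2^j=z_2^{j+1}(1+h_j/\|v\|).$$

Since $z_2^{j+1}\le1+\sum_{j<i<m}h_i$, we get

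$$\frac{a_0}{z_2^0}\ge\eta\sum_{j<m}\frac{h_j}{1+\sum_{j<i<m}h_i}\ge\eta\log(1+s).$$

Together with $a_0\le2s$ and $z_2^0\le1+s$, this yields $z_2^0\le\eta^2s+C_\eta$ for a constant $C_\eta$. Hence $z_1^0+z_2^0/\eta\le(1+2\eta)D$ when $B_0$ is large, which is (b). □

### 5.2 Checkpoints

Consider a list $m_0,b_1,m_1,\ldots,b_N,m_N$ with $m_i>0$ and $b_i\ge0$. Deleting the entries $b_i$ for $i$ in a set $T$ splits the list into $|T|+1$ pieces. Let $s_1,\ldots,s_{|T|+1}$ be their sums, and define

$$\operatorname{cost}(T)=\frac{\prod_qs_q}{\prod_{i\in T}(\lambda b_i)}\in(0,\infty].$$

**Lemma 5.2.** Let $0<\beta<\beta_*$. If $\eta$ is small enough, then every such list satisfies

$$\min_T\operatorname{cost}(T)\le\Big(\sum_im_i^\beta\Big)^{1/\beta}.$$

*Proof.* Adding $i$ to $T$ multiplies the cost by $ss'/(\lambda b_i(s+b_i+s'))$, where $s$ and $s'$ are the sums of the two new pieces. This factor is strictly increasing in $s$ and in $s'$. Therefore, for sets of finite cost,

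$$\operatorname{cost}(T\cup T')\operatorname{cost}(T\cap T')\le\operatorname{cost}(T)\operatorname{cost}(T'),$$

with strict inequality if $T$ and $T'$ are nonempty and disjoint. So the minimizers are closed under intersection, and any two nonempty minimizers meet.

Call a list *stable* if $\emptyset$ is a minimizer. We first reduce to stable lists. Let $W$ be the minimal cost of the given list. Among all $b\ge0$ for which every cost is at least $W$, choose one with the least sum. If $b=0$, then $W\le\sum m_i$ and we are done.

Otherwise, we claim that $\operatorname{cost}(\emptyset)=W$. If not, some $i$ with $b_i>0$ belongs to every set of cost $W$. Slightly decreasing $b_i$ then keeps all costs at least $W$, a contradiction. It thus suffices to bound the total sum $W$ of a stable list.

We use induction on $N$. The case $N=0$ is trivial, and the case $N=1$ follows from Lemma A.1. For $N\ge2$, maximize $\sum b_i^2$ over the compact set of stable lists with the same $m_i$ and the same total sum. If some $b_i$ vanishes, merge its two neighbors and use induction and the subadditivity of $x^\beta$.

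Suppose that all $b_i$ are positive. We claim that some singleton is a minimizer. Otherwise, two indices $i,j$ belong to every nonempty minimizer. Transfer a small amount from the smaller of $b_i,b_j$ to the larger. This leaves $\operatorname{cost}(\emptyset)$ unchanged and raises the cost of every nonempty minimizer. The list remains stable while $\sum b_i^2$ increases, a contradiction.

So $W=s+b_i+s'=ss'/(\lambda b_i)$ for some $i$. Both pieces are stable, since the cost factorizes at $i$. Lemma A.1 gives $W^\beta\le s^\beta+(s')^\beta$, and induction finishes the proof. □

### 5.3 Bridges

Fix $1\le B\le\Theta$ and stepsizes $h_j\in(0,\Theta]$. An index $j$ is *long* if $h_j\ge B$, and *short* otherwise. The *mass* of a set $J$ of indices is $\sum_{j\in J}h_j$. Its *size* $\operatorname{sz}(J)$ is the smaller of its mass and $\Theta$.

**Definition 5.1** (bridge)**.** An interval of indices $J=[i_0,i_p]$ is a bridge if there are long indices $i_0<\cdots<i_p$ and slopes $\Gamma_0=1$ and $\Gamma_1,\ldots,\Gamma_p\ge1$ such that $\Gamma_ph_{i_p}\ge\operatorname{sz}(J)$ and, for $q=1,\ldots,p$,

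$$\Gamma_qD_q\le\min\{\lambda\Gamma_{q-1}h_{i_{q-1}},\ \operatorname{sz}(J)\},\qquad D_q:=\sum_{i_{q-1}<j<i_q}h_j+3\eta h_{i_q}.\tag{5.1}$$

In particular, a single long index is a bridge.

**Lemma 5.3.** Let $\frac34\le\beta'<\beta_*$, and let $\eta$ be small enough. For every $B\ge1$ there is a constant $C$ with the following property. If $\Theta=4^EB$ for an integer $E\ge0$, then every sequence of $n$ stepsizes in $(0,\Theta]$ contains at most $C(1+n\Theta^{-\beta'})$ disjoint bridges whose complement has mass at most $C\Theta(1+n\Theta^{-\beta'})$.

*Proof.* Fix $\beta\in(\beta',\beta_*)$ and write $X_e=4^eB$. Partition the indices into bridges and short singletons, using as few parts as possible. Then no union of two or more consecutive parts is a bridge. For a constant $\Lambda$ chosen below, we prove the following by induction on $e\le E$.

$(\mathrm S_e)$ *If two bridges of the partition have sizes in $[X_e,4X_e)$, and all bridges between them have sizes below $X_e$, then more than $X_e^{\beta'}/\Lambda$ indices lie between them.*

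*Step 1: counting.* Assume $(\mathrm S_l)$ for all $l<e$, and put $X=X_e$. Let $I$ be a union of consecutive parts with $n_I$ indices, in which all bridges have sizes below $X$. Let $n_l$ count its bridges of size at least $X_l$.

Cutting $I$ at the bridges of size at least $X_{l+1}$ and applying $(\mathrm S_l)$ gives

$$n_l+1\le2(n_{l+1}+1)+\Lambda n_IX_l^{-\beta'},\qquad n_e=0.$$

Hence $n_l\le(X/X_l)^{1/2}+4\Lambda n_IX_l^{-\beta'}$. Summing geometric series over the bridges $J$ of the partition in $I$, we obtain

$$\sum_{J\subseteq I}\operatorname{sz}(J)^\alpha\le C_0X^\alpha\big(1+\Lambda n_IX^{-\beta'}\big)\qquad\text{for }\alpha\in\{\beta,1\},\tag{5.2}$$

where $C_0$ depends only on $\beta$ and $\beta'$.

Put $C_3=2C_0+9$. Choose $\eta$ so that Lemma 5.2 applies and $(3\eta)^\beta(2C_0+4)\le\frac12(2C_3)^{-\beta}$. Then choose $\Lambda\ge2B(2C_3)^\beta$.

*Step 2: merging.* Suppose that $(\mathrm S_e)$ fails for bridges $J$ and $J'$, with the interval $I$ between them. We show that $\widehat J=J\cup I\cup J'$ is a bridge, contrary to minimality.

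By (5.2), the mass of $I$ is at most $(2C_0+1)X$. Thus $a:=\operatorname{sz}(\widehat J)/\operatorname{sz}(J')$ lies in $[1,C_3]$.

List the bridges in order as $J_0=J,J_1,\ldots,J_N,J_{N+1}=J'$, and put $b_i=\operatorname{sz}(J_i)$. For $1\le i\le N$ this equals the mass of $J_i$, because $X\le\Theta$. Let $m_i$ be $3\eta b_{i+1}$ plus the mass of the short indices between $J_i$ and $J_{i+1}$. By (5.2),

$$\sum_{i=0}^Nm_i^\beta\le Bn_I+(3\eta)^\beta(2C_0+4)X^\beta\le\Big(\frac X{2C_3}\Big)^\beta.$$

Take a set $\{k_1<\cdots<k_p\}$ of minimal cost for the list $m_0,b_1,\ldots,b_N,m_N$. Let $s_1,\ldots,s_{p+1}$ be the sums of its pieces, and put $k_{p+1}=N+1$. Every consecutive portion of this choice is optimal for its own sublist. By Lemma 5.2, each portion therefore has cost at most $X/(2C_3)$.

Define

$$a_{p+1}=a,\qquad a_q=\max\Big\{a,\ \frac{a_{q+1}s_{q+1}}{\lambda b_{k_q}}\Big\}\quad(q=p,\ldots,1).$$

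Each product $a_qs_q$ equals $a$ times the cost of one such portion. Consequently,

$$a_qs_q\le\tfrac12X\le\lambda X,\qquad a_qb_{k_q}\le\operatorname{sz}(\widehat J)\qquad(1\le q\le p+1).\tag{5.3}$$

Concatenate the selected indices of $J,J_{k_1},\ldots,J_{k_{p+1}}$, multiplying the slopes of $J_{k_q}$ by $a_q$. Inside each of these bridges, (5.1) holds for $\widehat J$ by the second inequality in (5.3).

The link that enters $J_{k_q}$ has slope $a_q$ and has $D\le s_q$. It satisfies (5.1) by the first inequality in (5.3), together with the definition of $a_{q-1}$ when $q\ge2$. Finally, the last slope times the last stepsize is at least $a\operatorname{sz}(J')=\operatorname{sz}(\widehat J)$. So $\widehat J$ is a bridge, and $(\mathrm S_e)$ follows.

*Step 3: conclusion.* Keep only the bridges of size $\Theta$. By $(\mathrm S_E)$, there are at most $1+\Lambda n\Theta^{-\beta'}$ of them. Apply (5.2) with $X=\Theta$ and $\alpha=1$ to each complementary interval, and add the mass of the short indices, which is at most $Bn$. □

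### 5.4 The Hard Instance

We first construct a rescaled Euclidean instance.

**Lemma 5.4.** Let $\frac34\le\beta'<\beta_*$ and $T>0$. There is a constant $C$ such that the following holds for all large $\kappa$. Let $h_0,\ldots,h_k\in(0,T\kappa]$ and $\nu_0,\ldots,\nu_k>0$, with $\nu_j\le1$ for $j\ge j_0$. Put $P=C(1+k\kappa^{-\beta'})$. Then there are $f,g,A$ and $x_0$ such that:

(a) $f$ is concave, $\frac1\kappa$-smooth and $\sqrt P$-Lipschitz, $g$ is convex and $(\sqrt P+\kappa)$-Lipschitz, and $\|A\|\le\sqrt2$;

(b) $F(x_0)-\inf F^{(1)}\le\kappa P$, where the infimum is over the whole space;

(c) the iterates $x_{j+1}=x_j-h_j\nabla F^{(\nu_j)}(x_j)$ satisfy $\|\nabla F^{(\nu_j)}(x_j)\|\ge1$ for $j_0\le j\le k$.

*Proof.* Apply Lemma 5.3 to the indices in $[j_0,k]$, with $B=\max\{B_0,3T/\eta\}$ and $T\kappa\le\Theta<4T\kappa$. Pair each resulting bridge $J=[i_0,i_p]$ with the possibly empty complementary interval $I=[a,i_0)$ that precedes it. Each pair receives its own coordinates $w_0,\ldots,w_p$.

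The function $g$ will be a separable sum, and $A$ will supply each summand with signed copies of its coordinates. Each coordinate is used at most twice, so $\|A\|\le\sqrt2$. By separability, the summands are smoothed independently.

*The interval $I$.* Let $\zeta_0=\kappa+1+\sum_{j\in I}h_j$. Add the term $\max\{0,w_0-\zeta_0+1\}$ to $g$. Add the term $f_0(w_0)$ to $f$, where

$$f_0(0)=0,\qquad f_0'(w)=-\min\{1,\max\{0,w/\kappa\}\}.$$

After smoothing, the two terms have total derivative $-1$ on $[\kappa,\zeta_0-1]$. If $\nu_j\le1$, their total derivative is $0$ on $[\zeta_0,\infty)$.

Start from $w_0=\kappa\prod_{j<a}(1+h_j/\kappa)^{-1}$. Under these two terms alone, $w_0$ equals $\kappa$ at time $a$, and the derivative is $-1$ at times $a,\ldots,i_0$. Step $i_0$ moves $w_0$ to $W_0:=\zeta_0-1+h_{i_0}$. A final complementary interval that is not followed by a bridge receives only these two terms.

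*The bridge $J$.* For $q=1,\ldots,p$, let $z^0,\ldots,z^{m+1}$ be the trajectory of Lemma 5.1 for the indices in $(i_{q-1},i_q]$. Start from $w_q=0$, and put

$$\zeta_q=\Gamma_qz_2^0,\qquad W_q=\zeta_q-\Gamma_qz_2^{m+1}.$$

Add to $g$ the *relay*

$$\Gamma_q\,\sigma_K\big(w_{q-1}-W_{q-1}+\Gamma_qz_1^0,\ \zeta_q-w_q\big).$$

The definition of $W_0$, Lemma 5.1(c) and (5.1) give

$$W_{q-1}-\zeta_{q-1}\ge(1-2\eta)\Gamma_{q-1}h_{i_{q-1}}\ge(1+2\eta)\Gamma_qD_q.\tag{5.4}$$

Induction on the time $j$ now establishes the following three statements.

- For $j\le i_{q-1}$, we have $w_{q-1}\le\zeta_{q-1}$ and $w_q=0$. By (5.4) and Lemma 5.1(b), the argument of relay $q$ lies in $Z$, so its gradient is zero.
- For $i_{q-1}<j\le i_q$, the argument of relay $q$ follows $\Gamma_qz^0,\ldots,\Gamma_qz^m$. By (5.4) and Lemma 5.1(c), $w_{q-1}\ge\zeta_{q-1}$ throughout, and also after step $i_q$. Hence the preceding component contributes zero gradient.
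- For $j>i_q$, the coordinate $w_{q-1}$ no longer moves and $w_q\ge\zeta_q$. Both coordinates of the argument of relay $q$ are nonpositive, so its gradient is zero.

Together with the description of $I$, this proves (c).

*The constants.* At most one relay is active at any time, and its gradient has norm at most $2\Gamma_q\le2\Theta/(3\eta B)\le\kappa$. Replace the sum of all relays by its infimal convolution with $\kappa\|\cdot\|$. The result is nonnegative, convex and $\kappa$-Lipschitz, and it retains every subgradient of norm at most $\kappa$. By (2.1), the iterates do not change. Part (a) now follows from the bound on the number of bridges.

Finally, $F(x_0)\le0$, and each pair lowers $\inf F^{(1)}$ by at most $\zeta_0$. Lemma 5.3 gives (b). □

**Theorem 5.1.** Let $\theta>\theta_*$ and $T>0$, and let $k$ be large enough, depending only on $\theta$ and $T$. For all stepsizes $t_0,\ldots,t_k\in(0,T]$ and all $\mu_0\ge\cdots\ge\mu_k>0$, there are an instance of (1.1) on a sphere and a starting point for which DSGM with projection paths satisfies

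$$\min_{0\le j\le k}r_j\ge k^{-\theta}.$$

The instance satisfies Assumption 1, and $L_f,L_g,U_f,\|A\|,\Delta,c_{\mathcal M},L_\gamma$ are all at most $2$.

*Proof.* Choose $\beta'\in[\frac34,\beta_*)$ with $\theta(2+\beta')>1$. Set

$$\varepsilon=2k^{-\theta},\qquad \kappa=1/\varepsilon,\qquad h_j=t_j/\varepsilon,\qquad \nu_j=\mu_j/\varepsilon.$$

Let $j_0$ be the first index with $\mu_j\le\varepsilon$, or $k+1$ if there is none.

Take the instance of Lemma 5.4. Replace $f$, $g$ and $x_0$ by $\varepsilon^3f(\cdot/\varepsilon^2)$, $\varepsilon^3g(\cdot/\varepsilon^2)$ and $\varepsilon^2x_0$. The Euclidean iteration with parameters $t_j,\mu_j$ is then a rescaled copy of the one in the lemma, and its gradients have norm at least $\varepsilon$ for $j\ge j_0$.

Append a zero row to $A$, and add to $g$ a linear term of slope one in the new coordinate. This changes neither $F$ nor the iterates. It ensures that $\|\xi_j\|\ge1$, so $\|Ax_j-y_j\|\ge\mu_j>\varepsilon$ for $j<j_0$.

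The rescaled constants satisfy

$$L_f\le1,\qquad U_f\le\varepsilon\sqrt P,\qquad L_g^2\le1+(1+\varepsilon\sqrt P)^2,\qquad \Delta\le\varepsilon^2P.$$

Since $\varepsilon^2P=C(\varepsilon^2+k\varepsilon^{2+\beta'})\to0$, they are at most $2$ for large $k$.

Finally, add one variable on which $F$ does not depend. Take the sphere of radius $R$ and the starting point $(x_0,\sqrt{R^2-\|x_0\|^2})$. For projection paths, $c_{\mathcal M}$ and $L_\gamma$ are $O(1/R)$. The smoothed gradients are continuous, so as $R\to\infty$ the original coordinates of the first $k+1$ iterates, and their residuals, converge to the Euclidean ones. For large $R$, all these residuals are at least $\varepsilon/2$. □

A single value of $\tau$ is admissible for all instances whose constants are at most $2$. Theorems 4.1 and 5.1 therefore refer to the same class of problems, and their exponents match.

**Remark 5.1.** If $t_j=O(\mu_j)$, as in the predefined rule of [2], then $h_j=O(1)$ for $j\ge j_0$. The construction with no bridges has $\Delta=O(\varepsilon^2+k\varepsilon^3)$. Hence the exponent $1/3$ is sharp for such rules, and improving it requires long steps.

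The two main lemmas also apply to ordinary gradient descent.

**Corollary 5.1.** Consider $L$-smooth functions $\phi$ on Euclidean spaces such that $\phi+\frac\sigma2\|\cdot\|^2$ is convex and $\phi(x_0)-\inf\phi\le\Delta$, where $0<\sigma\le L$.

(a) Gradient descent with suitable prescribed stepsizes in $(0,1/\sigma]$ reaches $\|\nabla\phi\|<\varepsilon$ within $O\big((L/\sigma)^{\beta_*}(1+\sigma\Delta/\varepsilon^2)\big)$ iterations.

(b) Fix $\beta'<\beta_*$ and $T>0$. If $L/\sigma$ and $\sigma\Delta/\varepsilon^2$ are large enough, then every prescribed sequence of stepsizes in $(0,T/\sigma]$ needs $\Omega\big((L/\sigma)^{\beta'}\sigma\Delta/\varepsilon^2\big)$ iterations in the worst case.

*Proof.* The function $\phi+\frac\sigma2\|\cdot\|^2$ is convex and $2L$-smooth. It follows that $\phi/(4L)$ satisfies (4.1) with $\omega=\sigma/(4L)$. Repeat the block $H_\ell/(4L)$ for the largest $\ell\ge1$ with $\omega\rho^\ell\le c_0$. If there is no such $\ell$, the constant stepsize $1/L$ suffices. Each block has $O((L/\sigma)^{\beta_*})$ steps, and by Lemma 4.2 it decreases $\phi$ by $\Omega(\varepsilon^2/\sigma)$ until the target is reached. This proves (a).

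For (b), we may assume $\beta'\ge\frac34$. Rescale so that $L=2$ and $\varepsilon=1$. Then take $\phi=F^{(1)}$ from Lemma 5.4, with $\kappa=1/\sigma$, $j_0=0$ and $\nu_j=1$. □

## A A Lemma on the Silver Ratio

**Lemma A.1.** Let $0<\beta<\beta_*$. If $\lambda\in[\frac12,1]$ is close enough to $1$, then all $x,y\in[0,1]$ with $x+y+xy/\lambda\ge1$ satisfy $x^\beta+y^\beta\ge1$.

*Proof.* We first treat $\lambda=1$ with the exponent $\beta_*$. It suffices to consider $y=(1-x)/(1+x)$. The derivative of $\chi(x)=x^{\beta_*}+y^{\beta_*}$ has the sign of

$$\Psi(x)=(1-\beta_*)\log(y/x)+2\log(1+x)-\log2.$$

The function

$$\Psi'(x)=\frac{1+\beta_*}{1+x}-\frac{1-\beta_*}{x(1-x)}$$

has at most two zeros. Moreover, $\Psi(0^+)=\infty$, $\Psi(1^-)=-\infty$, $\Psi(1/\rho)=0$ and $\Psi'(1/\rho)>0$. The signs of $\chi'$ are therefore $+,-,+,-$, and its only interior local minimum is at $1/\rho$. Since $\chi(0)=\chi(1/\rho)=\chi(1)=1$, we have $\chi\ge1$.

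Now let $\beta<\beta_*$, and choose $\bar x>0$ so that $x^\beta\ge3x$ on $[0,\bar x]$. If $x\le\bar x$, then $y^\beta\ge y\ge1-3x$, and the claim holds for every $\lambda\ge\frac12$. The case $y\le\bar x$ is symmetric. On $[\bar x,1]^2$, the first part gives a strict inequality when $\lambda=1$. Compactness extends it to all $\lambda$ near $1$. □
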